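# Interpolation of Low Rank Vector Processes from Randomly Observed Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of a purely non deterministic stationary process of dimension $m+p$ and rank $m$ are tied by a deterministic relation $y_2=H(z)y_1$. We ask when this relation allows the whole process to be recovered, in mean square and from a doubly infinite noise-free record, after entries have been deleted at random. For every stationary, absolutely regular observation pattern independent of the process, we prove a formula for the interpolation error of the innovation. It shows that any loss is caused by a rational system, even when $H$ is not rational. If the entries are kept independently with probability $q$, the critical value of $q$ either equals $1$ or lies between $m/(m+p)$ and $m/(m+1)$. For $m=p=1$ it is $1$ when $H$ is rational and $1/2$ for every other $H$, stable or not. The algebraic part of the proof holds over any field. It shows that every non-rational power series generates a rate $1/2$ convolutional code which is almost surely decodable on the memoryless erasure channel up to capacity.

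## 1. Introduction

Vector time series with a rank deficient spectral density are redundant, since some of their components can be computed from the others. They occur in dynamic factor models and in dynamic networks, and their modeling and identification are studied in [1], [2], [3].

Let $y=\{y(t);\,t\in\mathbb Z\}$ be a real, zero-mean, weakly stationary, purely non deterministic (p.n.d.) process of dimension $n=m+p$ and rank $m$, with $m,p\ge1$. It has an innovation representation [4]
$$
y(t)=W(z)e(t),\qquad W(z)=\sum_{j\ge0}A_jz^{-j},\tag{1}
$$
where $e$ is an $m$-dimensional normalized white noise with the same past as $y$, and $A_0$ has rank $m$. Order the components so that the first $m$ form a full rank process $y_1$, call the remaining ones $y_2$, and partition $W$ accordingly. Then
$$
y_2=H(z)y_1,\qquad H=W_2W_1^{-1}.\tag{2}
$$
Cao, Picci and Lindquist [1] study this relation for rational spectral densities. They show that $H$ is the uniquely determined feedback channel in a feedback model of $y$, and that it can be found by a deterministic least squares fit even when it is unstable.

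By (2), one may discard $p$ out of every $n$ entries, provided they always come from the components in $y_2$. In this paper we ask what happens when the discarded entries are chosen by chance. We do not assume that $W$ is rational.

Counting degrees of freedom suggests that a fraction $m/n$ of the entries must be kept. For rational $H$ this is far from enough, because (2) then has a trajectory of finite duration, and any long gap in the data can hide it. For non-rational $H$ one might expect the critical fraction to depend on how well $H$ can be approximated by rational functions. We show that only exact rational structure matters.

The main result, Theorem 9, expresses the interpolation error as a maximum over rational systems. Each system enters through its own error and the dimension of its intersection with the graph of $H$. In particular, let $m=p=1$ and let the entries of the two components be kept independently, with probabilities $q_1,q_2\in(0,1)$. Then $y$ can be recovered if and only if $q_1+q_2\ge1$ and $H$ is not rational.

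Interpolation of finitely many missing values is classical [4]. For band-limited scalar signals, random sampling leads to completeness of random exponentials, studied by Seip and Ulanovskii [5]. Necessary density conditions for multichannel sampling are given by Venkataramani and Bresler [6]. Lyons [7] obtains complete random sets at the critical density, using a determinantal law adapted to the subspace to be recovered. Here the law of the pattern is unrelated to the process.

The closest results come from coding theory, where (2) is a convolutional code and deletion is an erasure channel. Good decoding is known for randomly drawn time-invariant codes [8], [9], and for codes built from Toeplitz matrices with no nontrivially vanishing minor [10]. Block codes with a doubly transitive symmetry group achieve the erasure capacity [11]. To our knowledge, no criterion was known for an arbitrary given $H$, whose only symmetry is the time shift.

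Three ideas in the proofs have precedents. The comparison of one long window with two short ones is similar in spirit to the nesting argument of Reeves and Pfister [12]. The role of an extremal rational subspace recalls the work of Faltings and Wüstholz [13]. The approximation of a dimension per unit time by finite ranks is in the spirit of Elek [14]. No result from these three papers is used.

Section 2 defines the interpolation error and an algebraic counterpart. Section 3 shows that the latter is governed by a rational system, and Section 4 that the two coincide. Critical observation rates are derived in Section 5. Section 6 contains examples and Section 7 the conclusions.

*Notation:* We write $w=z^{-1}$ for the unit delay and $a^+=\max(a,0)$. Intervals are sets of integers when they refer to time. Superscripts, as in $y^i(t)$, denote scalar components. $\mathbf H(y)$ is the Hilbert space spanned by $y$, with norm $\|\cdot\|$, and $P_{\mathbf A}$ is the orthogonal projection onto a subspace $\mathbf A$. The symbol $\mathbb E$ denotes expectation over the observation pattern only.

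## 2. Observation patterns and invisible trajectories

**Definition 1 (Observation pattern).** A *pattern* is a strictly stationary sequence $S=\{S_t;\,t\in\mathbb Z\}$ of random subsets of $\{1,\dots,n\}$, independent of $y$, which is absolutely regular. This means that $\beta(g)\to0$ as $g\to\infty$, where $\beta(g)$ is the total variation distance between the joint law of $\{S_t;\,t<0\}$ and $\{S_t;\,t\ge g\}$ and the product of their laws. The entry $(i,t)$ is *observed* if $i\in S_t$. We set
$$
q_i=\Pr(i\in S_0),\qquad \bar q=q_1+\dots+q_n .
$$

Independent deletions are an example. So is any function of a stationary, irreducible, aperiodic finite Markov chain, which allows bursts of missing data. We write $(\sigma S)_t=S_{t+1}$ for the shifted pattern and $\check S_t=\{1,\dots,n\}\setminus S_{-t}$ for the *dual* pattern.

**Definition 2 (Loss).** For each realization of $S$, let $\mathbf H_S$ be the closed span of the observed variables $y^i(t)$. The *loss* is
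$$
\ell(y)=\mathbb E\sum_{j=1}^m\big\|e^j(0)-P_{\mathbf H_S}e^j(0)\big\|^2 .\tag{3}
$$
The process is *recoverable* if $\mathbf H_S=\mathbf H(y)$ almost surely.

The variables $e^j(t)$ form an orthonormal basis of $\mathbf H(y)$. By stationarity, $y$ is therefore recoverable if and only if $\ell(y)=0$.

### 2.1 Systems of formal trajectories

Let $\mathbb O=\mathbb R[[w]]$ be the ring of formal power series and $\mathbb L=\mathbb R((w))$ its field of fractions. An element $x=\sum_t x(t)w^t$ of $\mathbb L^n$ is a trajectory that vanishes in the remote past. No growth condition is imposed.

A *system* is an $\mathbb L$-subspace $\mathcal B$ of $\mathbb L^n$, and its dimension is taken over $\mathbb L$. Its annihilator is
$$\mathcal B^\perp=\{\phi\in\mathbb L^n:\ \phi^\top x=0\text{ for all }x\in\mathcal B\}.$$
A system is *rational* if it has a polynomial basis, or equivalently if it is the kernel of a polynomial matrix. This includes $0$ and $\mathbb L^n$.

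To the process $y$ we associate the $m$-dimensional system
$$
\mathcal C=W\,\mathbb L^m=\{(u,Hu):\ u\in\mathbb L^m\},
$$
where $H$ is expanded at $z=\infty$, whether or not it is stable. This system is rational exactly when $H$ is.

Let $\dim\mathcal B=d$. In a basis matrix of $\mathcal B$, choose a $d\times d$ submatrix whose determinant has least order in $w$, and multiply by its inverse. By Cramer's rule, after a permutation of the components,
$$
\mathcal B=\{(u,\Theta u)\},\qquad \mathcal B^\perp=\{(-\Theta^\top v,v)\},\qquad \Theta=\sum_{j\ge0}\Theta_jw^j .\tag{4}
$$
Let $\mathcal B_L$ be the real vector space of restrictions to $[0,L)$ of elements of $\mathcal B\cap\mathbb O^n$. By (4) it has dimension $dL$, and its elements vanishing before time $t$ form the space $w^t\mathcal B_{L-t}$. The spaces $\mathcal B_L$ and $\mathcal B_L^\perp:=(\mathcal B^\perp)_L$ are orthogonal under the nondegenerate pairing
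$$
\langle x,\phi\rangle_L=\sum_{s=0}^{L-1}\phi(s)^\top x(L-1-s).\tag{5}
$$
Their dimensions add up to $nL$, so each is the annihilator of the other.

Call a trajectory *invisible* if it vanishes at all observed entries, and let $\mathcal B^S$ be the real vector space of invisible trajectories of $\mathcal B$. We use two subspaces of $\mathcal B_L$:

- $X_L(\mathcal B,S)$ consists of the restrictions to $[0,L)$ of elements of $\mathcal B^S\cap\mathbb O^n$;
- $N_L(\mathcal B,S)$ consists of the elements of $\mathcal B_L$ that vanish at the observed entries in $[0,L)$.

Clearly $X_L\subset N_L$. Define
$$
\lambda(\mathcal B)=\mathbb E\dim X_1(\mathcal B,S),\qquad a_L(\mathcal B)=\mathbb E\dim N_L(\mathcal B,S).\tag{6}
$$
Thus $\lambda$ is the mean number of independent invisible trajectories starting at a given time. The same quantity for the dual pattern is denoted by $\check\lambda$.

**Lemma 3.** *For every system $\mathcal B$, the ratio $a_L(\mathcal B)/L$ decreases to $\lambda(\mathcal B)$, and*
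$$
\lambda(\mathcal B)-\check\lambda(\mathcal B^\perp)=\dim\mathcal B-\bar q .\tag{7}
$$
*If $\mathcal B\subset\mathcal G$, then*
$$
0\le\lambda(\mathcal G)-\lambda(\mathcal B)\le\dim\mathcal G-\dim\mathcal B .\tag{8}
$$

**Proof.** For $r\le L$, let $X_{r,L}$ be the restriction of $N_L$ to $[0,r)$. These finite dimensional spaces decrease with $L$, so they are eventually equal to a space $X_{r,\infty}\supset X_r$. Restriction maps $X_{r+1,\infty}$ onto $X_{r,\infty}$. Hence each element of $X_{r,\infty}$ extends to an infinite sequence whose restriction to every $[0,L)$ lies in $N_L$. By (4) this sequence belongs to $\mathcal B$, and it is invisible. So $X_{r,\infty}=X_r$. In particular, $X_r$ is a measurable function of $S$ taking countably many values.

Filtering $N_L$ by the subspaces of elements that vanish before time $t$ gives
$$
\dim N_L(\mathcal B,S)=\sum_{t=0}^{L-1}\dim X_{1,L-t}(\mathcal B,\sigma^tS).
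$$
Therefore $a_L=\sum_{j=1}^L\mathbb E\dim X_{1,j}$. The terms decrease to $\lambda(\mathcal B)$, which proves the first claim.

Next consider the map that restricts $\mathcal B_L$ to the observed entries in $[0,L)$. Its kernel is $N_L(\mathcal B,S)$. By (5), the linear functionals on the observed entries that annihilate its range form the space
$$
N_L(\mathcal B^\perp,S'),\qquad S'_s=\{1,\dots,n\}\setminus S_{L-1-s}.\tag{9}
$$
The pattern $S'$ has the law of $\check S$. Computing the expected rank of the map in two ways gives
$$
L\dim\mathcal B-a_L(\mathcal B)=L\bar q-\mathbb E\dim N_L(\mathcal B^\perp,\check S),
$$
and (7) follows in the limit.

The first inequality in (8) is immediate from (6). The second follows from (7) and the first, applied to $\mathcal G^\perp\subset\mathcal B^\perp$ and $\check S$. □

For rational systems, $\lambda$ counts trajectories of finite duration, and one window determines it up to $O(1/L)$.

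**Proposition 4.** *Let $\mathcal R$ be rational, and let $D_L$ be the space of its invisible trajectories supported in $[0,L)$. There is a constant $C$, depending only on $\mathcal R$, such that*
$$
a_L(\mathcal R)-C\le\mathbb E\dim D_L\le L\lambda(\mathcal R)\le a_L(\mathcal R).
$$

**Proof.** The case $\mathcal R=0$ is trivial. Otherwise take a minimal polynomial basis $G(w)$ of $\mathcal R$, which has full column rank at $w=0$ [15]. Then $\mathcal R_L$ consists of the restrictions of the trajectories $Gu$, with $u$ polynomial of degree less than $L$. Those with $\deg u<L-\deg G$ are supported in $[0,L)$. This gives the first inequality, with $C=\dim\mathcal R\cdot\deg G$.

The second holds because $D_L\subset X_L$, and the filtration used above gives $\mathbb E\dim X_L=L\lambda(\mathcal R)$. The third is in Lemma 3. □

### 2.2 Two systems associated with the pattern

Let $\mathcal B^\flat$ be the smallest nonrandom system that contains $\mathcal B^S$ almost surely. It exists because the systems with this property are closed under finite intersections and have finite dimension. Dually, let $\mathcal B^\sharp$ be the annihilator of the smallest nonrandom system that contains $(\mathcal B^\perp)^{\check S}$ almost surely. Then
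$$
\mathcal B^\flat\subset\mathcal B\subset\mathcal B^\sharp .
$$
Both operations preserve inclusions. Almost surely, $\mathcal B^\flat$ and $\mathcal B$ have the same invisible trajectories. The same holds for $(\mathcal B^\sharp)^\perp$ and $\mathcal B^\perp$ with respect to $\check S$. Hence both operations are idempotent, and (6), (7) give
$$
\lambda(\mathcal B^\flat)=\lambda(\mathcal B),\qquad
\lambda(\mathcal B^\sharp)-\dim\mathcal B^\sharp=\lambda(\mathcal B)-\dim\mathcal B .\tag{10}
$$

## 3. Rationality of the obstructions

In this section we show that a system fixed by both operations is rational. The first lemma says that the invisible trajectories of a bounded number of independent patterns nearly fill a long window.

**Lemma 5.** *Suppose $\mathcal B^\flat=\mathcal B$, and let $S^{(1)},S^{(2)},\dots$ be independent copies of $S$. For every $\varepsilon\in(0,1)$ there are integers $k$ and $c$ such that, for all $L$, the subspace $\sum_{j=1}^kX_L(\mathcal B,S^{(j)})$ of $\mathcal B_L$ has expected codimension at most $n(\varepsilon L+c)$.*

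**Proof.** Let $\bar X_r$ be the span of the values that $X_r(\mathcal B,S)$ takes with positive probability. It contains $X_r(\mathcal B,S)$ almost surely. Since $wX_r(\mathcal B,\sigma S)\subset X_{r+1}(\mathcal B,S)$, stationarity gives $w\bar X_r\subset\bar X_{r+1}$. Hence the real vector space
$$
M=\{x\in\mathcal B\cap\mathbb O^n:\ x|_{[0,r)}\in\bar X_r\text{ for all }r\ge1\}
$$
is invariant under $w$. Membership in $M$ is decided by truncations, so $M$ is an $\mathbb O$-module.

Almost surely, $M$ contains $\mathcal B^{\sigma^tS}\cap\mathbb O^n$ for all $t\in\mathbb Z$, and then its $\mathbb L$-span contains $\mathcal B^S$. This span therefore contains $\mathcal B^\flat=\mathcal B$. By (4), the module $\mathcal B\cap\mathbb O^n$ is finitely generated, so $w^c(\mathcal B\cap\mathbb O^n)\subset M$ for some $c\ge0$. In particular,
$$
w^c\mathcal B_1\subset\bar X_{c+1}.
$$

The space $\bar X_{c+1}$ is spanned by finitely many values of positive probability. We can thus choose $k$ so that
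$$
\sum_{j=1}^kX_{c+1}(\mathcal B,S^{(j)})=\bar X_{c+1}
$$
with probability at least $1-\varepsilon$.

Fix $t\in[c,L)$ and apply this to the patterns $\sigma^{t-c}S^{(j)}$. With probability at least $1-\varepsilon$, the space $\sum_jX_L(\mathcal B,S^{(j)})$ contains, for every $a\in\mathcal B_1$, an element that vanishes before $t$ and equals $a$ at $t$. Each such $t$ contributes $d=\dim\mathcal B$ to the dimension of this space. Its expected dimension is therefore at least $d(1-\varepsilon)(L-c)$, which proves the claim. □

The second lemma says that invisible trajectories of $\mathcal B$ and of $\mathcal B^\perp$ are nearly orthogonal for a Hankel form. For $x\in\mathcal B_L$ and $\phi\in\mathcal B^\perp_L$, with free parts $u$ and $v$ as in (4), put
$$
b_L(x,\phi)=\sum_{s,t=0}^{L-1}v(s)^\top\Theta_{2L-1-s-t}\,u(t).\tag{11}
$$

**Lemma 6.** *Let $\mathcal B$ be any system, and let $T$ be independent of $S$ with the law of $\check S$. The restriction of $b_L$ to $N_L(\mathcal B,S)\times N_L(\mathcal B^\perp,T)$ has expected rank $o(L)$.*

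**Proof.** First fix arbitrary sets $S_0,\dots,S_{2L-1}$ and consider the restriction map
$$N_{2L}(\mathcal B,S)\to N_L(\mathcal B,S).$$
Its kernel is $w^LN_L(\mathcal B,\sigma^LS)$.

To find its range, take $x\in N_L(\mathcal B,S)$ and continue its free part $u$ by zero. This gives an element of $\mathcal B_{2L}$ whose second half is
$$
\xi(\tau)=\Big(0,\ \sum_{t=0}^{L-1}\Theta_{L+\tau-t}\,u(t)\Big),\qquad 0\le\tau<L .
$$
The second halves of all extensions of $x$ form the coset $\xi+\mathcal B_L$. By (9), one of them vanishes at the observed entries if and only if $\langle\xi,\phi\rangle_L=0$ for all $\phi\in N_L(\mathcal B^\perp,S'')$, where $S''_s=\{1,\dots,n\}\setminus S_{2L-1-s}$.

Since $\langle\xi,\phi\rangle_L=b_L(x,\phi)$, the rank of $b_L$ on $N_L(\mathcal B,S)\times N_L(\mathcal B^\perp,S'')$ equals
$$
\Delta=\dim N_L(\mathcal B,S)+\dim N_L(\mathcal B,\sigma^LS)-\dim N_{2L}(\mathcal B,S).
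$$
Under the law of $S$, Lemma 3 gives $\mathbb E\Delta=2a_L-a_{2L}=o(L)$.

The quantity to be bounded is the mean $\mathbb E'\Delta$ when the two halves of the pattern are independent, each with its original law. Note that $0\le\Delta\le nL$, and that changing one set $S_t$ changes $\Delta$ by at most $2n$. For $g<L$, replace $S_L,\dots,S_{L+g-1}$ by empty sets. The modified $\Delta$ depends on two blocks whose joint law is within $\beta(g)$ of the product law. Hence
$$
\mathbb E'\Delta\le\mathbb E\Delta+4ng+nL\beta(g).
$$
Divide by $L$, let $L\to\infty$, and then let $g\to\infty$. □

We shall use Kronecker's theorem [16, Chap. 1]: a power series $\sum_jc_jw^j$ over a field is rational if and only if $\det(c_{i+j})_{0\le i,j<L}=0$ for all sufficiently large $L$.

**Theorem 7.** *If $\mathcal B^\flat=\mathcal B=\mathcal B^\sharp$, then $\mathcal B$ is rational.*

**Proof.** We may assume $0<\dim\mathcal B<n$. Fix $\varepsilon\in(0,1)$. Lemma 5 applies both to $(\mathcal B,S)$ and to $(\mathcal B^\perp,\check S)$, and we take $k$ and $c$ large enough for both. Let $S^{(1)},\dots,S^{(k)}$ be copies of $S$ and $T^{(1)},\dots,T^{(k)}$ copies of $\check S$, all independent. Put
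$$
U_i=X_L(\mathcal B,S^{(i)}),\qquad V_j=X_L(\mathcal B^\perp,T^{(j)}).
$$
By elementary linear algebra,
$$
\operatorname{rank}b_L\le\operatorname{codim}\sum_iU_i+\operatorname{codim}\sum_jV_j+\sum_{i,j}\operatorname{rank}\big(b_L|_{U_i\times V_j}\big).
$$
The left member is not random. Taking expectations and using $X_L\subset N_L$ together with Lemmas 5 and 6, we obtain
$$
\operatorname{rank}b_L\le2n(\varepsilon L+c)+k^2\,o(L).
$$
Since $\varepsilon$ is arbitrary, $\operatorname{rank}b_L=o(L)$.

After reversing both time indices in (11), the matrix of $b_L$ is the block Hankel matrix $(\Theta_{i+j+1})_{0\le i,j<L}$. For each scalar entry $\theta$ of $\Theta$, it contains the $L\times L$ submatrix $(\theta_{i+j+1})$, which must then be singular for all large $L$. By Kronecker's theorem every entry of $\Theta$ is rational. □

**Theorem 8.** *For every system $\mathcal B$ and every pattern,*
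$$
\lambda(\mathcal B)=\max_{\mathcal R\ \mathrm{rational}}\big\{\lambda(\mathcal R)-\dim\mathcal R+\dim(\mathcal B\cap\mathcal R)\big\}.\tag{12}
$$
*The system $(\mathcal B^\sharp)^\flat$ is rational and attains the maximum.*

**Proof.** For any system $\mathcal R$, (8) gives
$$
\lambda(\mathcal B)\ge\lambda(\mathcal B\cap\mathcal R)\ge\lambda(\mathcal R)-\dim\mathcal R+\dim(\mathcal B\cap\mathcal R).
$$

Now let $\mathcal G=\mathcal B^\sharp$ and $\mathcal R=\mathcal G^\flat$. Then $\mathcal R^\flat=\mathcal R$ and
$$
\mathcal R\subset\mathcal R^\sharp\subset\mathcal G^\sharp=\mathcal G .
$$
By (10), $\lambda(\mathcal R)=\lambda(\mathcal G)$, so monotonicity gives $\lambda(\mathcal R^\sharp)=\lambda(\mathcal R)$. The second identity in (10), applied to $\mathcal R$, then forces $\dim\mathcal R^\sharp=\dim\mathcal R$. Thus $\mathcal R^\sharp=\mathcal R$, and $\mathcal R$ is rational by Theorem 7.

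Finally, by (10) and the inclusion $\mathcal B+\mathcal R\subset\mathcal G$,
$$
\begin{aligned}
\lambda(\mathcal B)&=\lambda(\mathcal R)-\dim\mathcal G+\dim\mathcal B\\
&\le\lambda(\mathcal R)-\dim(\mathcal B+\mathcal R)+\dim\mathcal B\\
&=\lambda(\mathcal R)-\dim\mathcal R+\dim(\mathcal B\cap\mathcal R).\qquad\square
\end{aligned}
$$

## 4. The interpolation error

The number $\lambda(\mathcal C)$ counts one-sided trajectories of arbitrary growth, while $\ell(y)$ is defined by closed spans in a Hilbert space. A direct argument gives $\ell(y)\le\lambda(\mathcal C)$. For the reverse inequality we use Theorem 8.

**Theorem 9.** *For every p.n.d. process $y$ of rank $m$ and every pattern in the sense of Definition 1,*
$$
\ell(y)=\lambda(\mathcal C)=\max_{\mathcal R\ \mathrm{rational}}\big\{\lambda(\mathcal R)-\dim\mathcal R+\dim(\mathcal C\cap\mathcal R)\big\}.\tag{13}
$$

**Proof.** By Theorem 8 it suffices to prove two statements:

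1. $\ell(y)\le\lambda(\mathcal C)$.
2. $\ell(y)\ge\lambda(\mathcal R)-\dim\mathcal R+\dim(\mathcal C\cap\mathcal R)$ for every rational $\mathcal R$.

*Part 1.* Let $\mathbf M_t$ be the closed span of the variables observed up to time $t$. The spaces $\mathbf I_t=\mathbf M_t\ominus\mathbf M_{t-1}$ are mutually orthogonal finite dimensional subspaces of $\mathbf H_S$. By stationarity,
$$
f(t,s)=\mathbb E\sum_j\|P_{\mathbf I_t}e^j(s)\|^2
$$
depends only on $t-s$. Since the $e^j(s)$ form an orthonormal basis,
$$
\mathbb E\dim\mathbf I_0=\sum_sf(0,s)=\sum_tf(t,0)\le m-\ell(y).\tag{14}
$$

The block lower triangular Toeplitz matrix $(A_{t-s})_{0\le s\le t<L}$ is injective, because $A_0$ is. Its range is therefore $\mathcal C_L$, and its observed rows have rank $mL-\dim N_L(\mathcal C,S)$.

The projection onto the span of $e(0),\dots,e(L-1)$ annihilates $\mathbf M_{-1}$. It maps $\mathbf M_{L-1}$ onto the span of the variables whose coefficient vectors are these observed rows. Hence
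$$
\sum_{t=0}^{L-1}\dim\mathbf I_t\ge mL-\dim N_L(\mathcal C,S).
$$
Taking expectations and using (14), we get $\ell(y)\le a_L(\mathcal C)/L$. Now let $L\to\infty$.

*Part 2.* Let $d=\dim\mathcal R$ and write $\mathcal R=\ker R(w)$, where $R$ is an $(n-d)\times n$ polynomial matrix of full row rank and degree $\gamma$. If $d=n$, the matrix $R$ is empty and $\gamma=0$. The matrix $RW$ has rank
$$
\rho=m-\dim(\mathcal C\cap\mathcal R)
$$
over $\mathbb L$. This is also its rank almost everywhere on the unit circle, since its minors belong to Hardy classes of positive exponent.

Let $\mathbf G$ be the closed span of the process $R(z^{-1})y$. In the spectral representation of $e$, the projection $P_{\mathbf G}$ acts at each frequency as the orthogonal projection onto the row space of $RW$ [17]. Integrating its trace gives
$$
\sum_j\|P_{\mathbf G}e^j(t)\|^2=\rho\qquad\text{for all }t.\tag{15}
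$$

Put $\tilde y=y-P_{\mathbf G}y$, so that $R(z^{-1})\tilde y=0$. For $L>\gamma$, let $Z_L$ be the space of $\mathbb R^n$-valued sequences $x$ on $[0,L)$ satisfying $(Rx)(t)=0$ for $\gamma\le t<L$. These equations are independent, because a dependence among them would give a nonzero polynomial row annihilating $R$. Thus
$$
\dim Z_L=dL+(n-d)\gamma,\qquad \mathcal R_L\subset Z_L .
$$
For every $\eta\in\mathbf H(y)$, the inner products of $\eta$ with the $\tilde y^i(t)$, $0\le t<L$, form an element of $Z_L$. Restriction of $Z_L$ to the observed entries annihilates $N_L(\mathcal R,S)$. So the span $\tilde{\mathbf V}_L$ of those $\tilde y^i(t)$ with $i\in S_t$ and $0\le t<L$ satisfies
$$
\dim\tilde{\mathbf V}_L\le dL+n\gamma-\dim N_L(\mathcal R,S).
$$

The span $\mathbf V_L$ of the corresponding $y^i(t)$ is contained in $\mathbf G\oplus\tilde{\mathbf V}_L$. With (15) this yields
$$
\frac1L\sum_{t=0}^{L-1}\mathbb E\sum_j\|P_{\mathbf V_L}e^j(t)\|^2\le\rho+d+\frac{n\gamma-a_L(\mathcal R)}{L}.\tag{16}
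$$

Let $\pi_r$ be the value of $\mathbb E\sum_j\|Pe^j(0)\|^2$ when $P$ projects onto the variables observed in $[-r,r]$. Then $\pi_r$ increases to $m-\ell(y)$. Each term in (16) with $r\le t<L-r$ is at least $\pi_r$. Letting $L\to\infty$ and then $r\to\infty$, we get
$$
m-\ell(y)\le\rho+d-\lambda(\mathcal R),
$$
which is the second statement. □

**Remark:** The loss depends on $y$ only through the integers $\dim(\mathcal C\cap\mathcal R)$. It is determined by $H$ and does not involve the spectrum of $y_1$. Neither stability of $H$ nor a minimum phase condition on $W_1$ is needed.

**Remark:** Let $\mathcal R$ consist of the trajectories whose components in a set $J$ vanish. Then (13) shows that recovery requires $\sum_{i\notin J}q_i\ge m-\operatorname{rank}(y^i)_{i\in J}$. These are density conditions of the kind found in [6]. Examples 1 and 3 below show that they are not sufficient.

## 5. Critical observation rates

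### 5.1 Attaining the counting bound

By (7) and Theorem 9, we always have
$$
\ell(y)\ge(m-\bar q)^+ .\tag{17}
$$
Polynomial vectors in $\mathcal C$ or $\mathcal C^\perp$ are obstacles to equality.

**Proposition 10.** *Suppose that every finite configuration of the pattern has positive probability. If $\mathcal C$ contains a nonzero polynomial vector, then $\ell(y)>0$. If $\mathcal C^\perp$ contains one, then $\ell(y)>m-\bar q$. In particular, (17) is strict when $H$ is rational.*

**Proof.** Let $x\in\mathcal C$ be a nonzero polynomial vector. Dividing by a power of $w$, we may assume $x(0)\ne0$. With positive probability no entry in $[0,\deg x]$ is observed, and then $X_1(\mathcal C,S)\ne0$. Hence $\lambda(\mathcal C)>0$. The same argument for $\mathcal C^\perp$ and $\check S$, together with (7), gives the second claim. □

**Theorem 11.** *Suppose that $R(z^{-1})y$ is a full rank process for every $m\times n$ polynomial matrix $R$ of rank $m$. Then*
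$$
\ell(y)=(m-\bar q)^+
$$
*for every pattern. For $m=p=1$, the hypothesis holds if and only if $H$ is not rational.*

**Proof.** The hypothesis says that $\mathcal C$ meets every rational system of dimension $p$ only in zero. For $m=p=1$, this means that the line $\mathcal C$ is not rational.

Let $\mathcal R$ be rational of dimension $d$. If $d\le p$, it is contained in a rational system of dimension $p$. Then $\mathcal C\cap\mathcal R=0$, and its term in (13) is $\lambda(\mathcal R)-d\le0$.

If $d>p$, it contains a rational system of dimension $p$, so $\dim(\mathcal C\cap\mathcal R)\le d-p$. Its term is then at most
$$
\lambda(\mathcal R)-p\le\lambda(\mathbb L^n)-p=m-\bar q .
$$
Together with (17), this proves the claim. □

### 5.2 Independent deletions

Now let the entries be observed independently with a common probability $q$. Observing one more entry lowers $\dim N_L$ by $0$ or $1$. By the usual monotone coupling, $a_L/L$ is nonincreasing and $n$-Lipschitz in $q$, and hence so is $\ell(y)$. The values of $q$ for which $y$ is recoverable therefore form a closed interval $[q_c,1]$. Put
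$$
\mu=\max_{\mathcal R\ne0\ \mathrm{rational}}\frac{\dim(\mathcal C\cap\mathcal R)}{\dim\mathcal R}.
$$

**Theorem 12.** *If $\mathcal C$ contains a nonzero polynomial vector, then $q_c=1$. Otherwise*
$$
\frac{m}{m+p}\le q_c\le\mu\le\frac{m}{m+1}.\tag{18}
$$
*If $m=1$ or $p=1$, then $q_c=m/(m+p)$ if and only if the constant $1$ and the entries of $H$ are linearly independent over $\mathbb R(z)$.*

**Proof.** The first claim follows from Proposition 10, and the first inequality in (18) from (17).

By (4), the elements of $\mathcal R_1$ are determined by a fixed set of $\dim\mathcal R$ components. The dimension of $X_1(\mathcal R,S)$ is at most the number of these that are missing at time $0$. So $\lambda(\mathcal R)\le(1-q)\dim\mathcal R$, and each term in (13) is at most
$$
\dim(\mathcal C\cap\mathcal R)-q\dim\mathcal R .
$$
This is nonpositive for $q\ge\mu$, which gives $q_c\le\mu$.

If $\mathcal C$ contains no nonzero polynomial vector, it contains no nonzero rational system. For $\mathcal R\neq0$ and $j=\dim(\mathcal C\cap\mathcal R)\le m$, we then have $\dim\mathcal R\ge j+1$. Hence $\mu\le m/(m+1)$.

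For $p=1$, linear independence says exactly that $\mathcal C$ contains no nonzero polynomial vector, and the two ends of (18) coincide.

For $m=1$, it says that $\mathcal C^\perp$ contains no nonzero polynomial vector. In that case no proper rational system contains the line $\mathcal C$, so $\mu=1/n$. Otherwise Proposition 10 gives $\ell(y)>0$ at $q=1/n$, so $q_c>1/n$. □

### 5.3 Rational models of growing order

The rational processes of [1] have $q_c=1$. Their loss is nevertheless small when they approximate a recoverable process.

**Corollary 13.** *Let $y_\nu$ be p.n.d. processes of dimension $n$ and rank $m$ whose coefficients $A_j$ in (1) converge, for each $j$, to those of $y$. Then $\limsup_\nu\ell(y_\nu)\le\ell(y)$ for every pattern. If $y$ satisfies the hypothesis of Theorem 11, then $\ell(y_\nu)\to(m-\bar q)^+$.*

**Proof.** Fix $L$. There are finitely many configurations in $[0,L)$. For each of them, $\dim N_L$ is the nullity of the observed rows of $(A_{t-s})$, and nullity is upper semicontinuous. Hence, for large $\nu$,
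$$\ell(y_\nu)\le a_L(\mathcal C_\nu)/L\le a_L(\mathcal C)/L.$$
Let $L\to\infty$. The last claim follows from (17). □

### 5.4 Convolutional codes

The arguments on systems in Sections 2 and 3, and the bounds on the terms of (12) in the proof of Theorem 11, hold over any field.

**Corollary 14.** *Let $h$ be a non-rational power series over a field. Encode a message $u=\sum_{t\ge0}u(t)w^t$ as $(u,hu)$, and erase the code symbols independently with a common probability at most $1/2$. Almost surely, each message symbol is determined by finitely many unerased symbols.*

**Proof.** Let $\mathcal B$ be the graph of $h$. Since $\bar q\ge1$, the cited bounds and (12) give $\lambda(\mathcal B)=0$. By stationarity, almost surely no invisible trajectory starts at any time, so $X_r=0$ for all $r$. By the proof of Lemma 3, $X_{r,L}=0$ for some finite $L$ depending on $r$ and on the erasures. The symbols received in $[0,L)$ then determine $u(0),\dots,u(r-1)$. □

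For instance, $h=\sum_{j\ge0}w^{j^2}$ over $\mathbb F_2$ qualifies, since its coefficients are not eventually periodic. At erasure probability $1/2$, the rate of this code equals the capacity of the channel.

## 6. Examples

In the first three examples the entries are observed independently with probability $q$.

### 6.1 Example 1 [Rational $H$]

Consider the process of [1, Example 2], with
$$
W_1=\frac{z+2}{z-0.2},\qquad W_2=\frac{z-2}{z-0.2}.
$$
Its system $\mathcal C_0$ consists of the trajectories $\big((1+2w)\xi,\ (1-2w)\xi\big)$, $\xi\in\mathbb L$.

An invisible trajectory can start at time $0$ only if $S_0=\emptyset$. At a later time $t$, with $\xi(t-1)\ne0$, there are three cases:

- If one entry is observed, invisibility forces $\xi(t)=\pm2\xi(t-1)\ne0$.
- If both are observed, the trajectory cannot be invisible.
- If neither is observed, we may set $\xi=0$ from time $t$ on.

So $X_1\ne0$ almost surely means that $S_0=\emptyset$ and that the next time with $|S_t|\ne1$ has $S_t=\emptyset$. The loss is
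$$
\lambda_0(q)=\frac{(1-q)^4}{(1-q)^2+q^2},
$$
which is positive for all $q<1$ and equals $1/8$ at $q=1/2$.

### 6.2 Example 2 [Non-rational $H$]

Let $y_1$ be a scalar white noise and $y_2=(1-z^{-1})^\delta y_1$, with $\delta>0$. If $\delta$ is an integer, then $q_c=1$. For every other $\delta$, the loss is $(1-2q)^+$ and $q_c=1/2$.

Similarly, adding $\varepsilon(1-z^{-1})^{1/2}$ to $W_2$ in Example 1 lowers the loss at $q=1/2$ from $1/8$ to $0$, however small $\varepsilon\ne0$ is.

### 6.3 Example 3 [Partly rational $H$]

Append to the process of Example 1 the third component $(1-z^{-1})^{1/2}y_1$, so that $m=1$ and $n=3$. The line $\mathcal C$ is not rational, but it lies in the rational plane $\mathcal C_0\oplus\mathbb L$. It lies in no other rational plane, since two such planes meet in a rational line.

In (13), this plane contributes $\lambda_0(q)+(1-q)-1$. The full space contributes $1-3q$, which is no larger, because $\lambda_0(q)\ge1-2q$. Systems not containing $\mathcal C$ contribute at most $0$. Hence
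$$
\ell(y)=\big(\lambda_0(q)-q\big)^+ .
$$
The critical probability is the root in $(0,1)$ of $q^4-6q^3+8q^2-5q+1$, namely $q_c\approx0.3416$. It lies strictly between the bounds $1/3$ and $1/2$ in (18).

### 6.4 Example 4 [A pattern without mixing]

Let $y_1$ be a scalar white noise and $y_2=(1-z^{-2})^{1/2}y_1$. Observe both components at every second instant, with the parity chosen by a fair coin. This sequence of sets is stationary and ergodic, and $\bar q=1$.

The innovations of the other parity are orthogonal to all observations, so $\ell(y)=1/2$ although $H$ is not rational. Thus absolute regularity cannot be replaced by ergodicity in Theorem 11.

## 7. Conclusions

We have determined how much of a p.n.d. low rank process is lost under a stationary, absolutely regular pattern of missing entries. The loss is always accounted for by the trajectories of finite duration of one rational system. Under independent deletions, a process with rational $H$ cannot be recovered at any positive deletion rate. A bivariate process of rank one with any other $H$ can be recovered from half of its entries.

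These results assume a known spectral density and a doubly infinite, noise-free record. For non-rational $H$ they give no convergence rate on finite windows, and they do not bound the sensitivity of the interpolator to noise. Both questions are left open.
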